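\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Short Stability Proof for the Information-Weighted Consensus Filter with Partial Information Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, a short and self-contained proof is given of the stability theorem of Jeon and He for the information-weighted consensus filter (ICF) with partial information exchange.
The estimation error is shown to be bounded in mean square for a collectively observable linear time-invariant system with positive definite noise covariances, a primitive row stochastic consensus matrix, and the common entry selection schedule that defines the filter.
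The usual observability Gramian estimate is replaced by a dimension count on the directions in which the computed covariance stays bounded.
The system matrix need not be invertible, and the noises need not be independent.
For continuously differentiable models and a common initial prior, convergence to the centralized (extended) Kalman filter is also proven, at each fixed time as the number of consensus steps grows.
An exact example shows that stability can fail if the nodes follow different schedules.
\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{onsensus} filters allow a sensor network to estimate a state that no single sensor can observe.
The ICF of \cite{kamal} does so by averaging information matrices and vectors between neighbors.
To save bandwidth, Jeon and He \cite{jeon} send only some rows of these quantities at each consensus step, using the entry selection matrices of \cite{vahidpour}.
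They state two theorems: the estimation error is bounded in mean square, and the filter tends to the centralized (extended) Kalman filter, or C(E)KF, as the number of consensus steps grows.
The second rests on average consensus, and the difficulty lies in the first.

Previous stability proofs for such filters begin by bounding the covariance matrices computed by the nodes.
The standard argument, which goes back to \cite{kla}, has four steps.
The information matrices are bounded from above.
This bound gives an inequality $\Omega_{t+1|t}\geq\beta A^{-T}\Omega_{t|t}A^{-1}$, where $A$ is the system matrix.
The inequality is iterated over a window of time and over the network.
Finally, the resulting sum is compared with an observability Gramian.
In \cite{he} and \cite{hu}, this argument is carried out for time-varying systems, and in \cite{qian}, its conclusion is the starting point of a steady-state analysis.
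For constant $A$, all of these results require $A$ to be invertible.

The second part of such a proof passes from the computed covariance to the actual error.
In \cite{he} and \cite{hu}, this is done by consistency, meaning that the computed covariance dominates the true one.
The ICF need not be consistent \cite{wang}.
In \cite{hcmci} and \cite{jeon}, the stacked error dynamics is instead derived and analyzed with a Lyapunov function weighted by a Perron--Frobenius eigenvector.

In this note, the four-step Gramian argument is replaced by one observation.
The directions in which the covariance of a node stays bounded form a subspace.
Counting dimensions shows that this subspace is the same at all nodes and is invariant under $A^{T}$, so observability makes it the whole space.
No constant has to be tracked, and $A^{-1}$ never appears.
The price is that the bound is not explicit and that the system must be time-invariant, as it is in the stability theorem of \cite{jeon}.
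The choice of subspace parallels the classical fact that the initial states of finite cost in a linear-quadratic problem form a subspace.

The remaining steps are short, and their ideas are known or elementary.
A full cycle of partial exchanges is exactly one ordinary consensus step.
The error is then controlled by a scalar inequality in the information-weighted norm of \cite{kla,hcmci}.
As in the analysis of the mean error in \cite[Theorem 5]{he}, row stochasticity makes an eigenvector unnecessary.
Convergence to the C(E)KF follows from the average consensus argument of \cite{kamal,jeon} and an induction on time.
No result of these papers is assumed.

Section II fixes the model, and Section III puts the filter in closed form.
Stability and convergence are proven in Sections IV and V.
Section VI, which the proofs do not use, shows that the common schedule cannot be dropped, and Section VII concludes.

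\section{Problem Formulation}
The nodes $1,\dots,N$ are the vertices of a connected undirected graph, and $\mathcal{N}^{i}$ consists of node $i$ and its neighbors.
For $t\geq1$, the state $\bm{x}_{t}\in\R^{n}$ and the measurements $\bm{y}_{t}^{i}\in\R^{m^{i}}$ satisfy
\begin{equation}\label{eq:model}
\bm{x}_{t+1}=\bm{f}_{t}(\bm{x}_{t})+\bm{w}_{t},\qquad
\bm{y}_{t}^{i}=\bm{h}_{t}^{i}(\bm{x}_{t})+\bm{v}_{t}^{i}.
\end{equation}
The noises have zero mean and covariances $Q_{t}>0$ and $R_{t}^{i}>0$, whose inverses are denoted by $W_{t}$ and $V_{t}^{i}$.
Node $i$ starts from a deterministic information matrix $\Omega_{1|0}^{i}>0$ and an estimate $\hat{\bm{x}}_{1|0}^{i}$ whose error has a finite second moment.

We write $P=\Omega^{-1}$, with matching indices, and $\|\bm{u}\|_{X}^{2}=\bm{u}^{T}X\bm{u}$.
For $X,Y>0$ and any matrix $M$ of compatible size,
\begin{equation}\label{eq:flip}
M^{T}Y^{-1}M\leq X^{-1}\iff MXM^{T}\leq Y,
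\end{equation}
since both sides say that $\|Y^{-1/2}MX^{1/2}\|\leq1$.

\section{ICF with Partial Information Exchange}

\subsection{Benchmark: C(E)KF}
Given a prior estimate $\hat{\bm{x}}$, let $C_{t}^{i}$ be the Jacobian of $\bm{h}_{t}^{i}$ at $\hat{\bm{x}}$.
The correction terms of sensor $i$ are
\begin{equation}\label{eq:delta}
\delta\Omega_{t}^{i}=(C_{t}^{i})^{T}V_{t}^{i}C_{t}^{i},\qquad
\delta\bm{q}_{t}^{i}=(C_{t}^{i})^{T}V_{t}^{i}\bar{\bm{y}}_{t}^{i},
\end{equation}
where $\bar{\bm{y}}_{t}^{i}=\bm{y}_{t}^{i}-\bm{h}_{t}^{i}(\hat{\bm{x}})+C_{t}^{i}\hat{\bm{x}}$.
The C(E)KF evaluates these terms at $\hat{\bm{x}}_{t|t-1}$.
With $\bm{q}=\Omega\hat{\bm{x}}$, its correction is
\begin{equation}\label{eq:ckf}
\Omega_{t|t}=\Omega_{t|t-1}+\sum_{j}\delta\Omega_{t}^{j},\quad
\bm{q}_{t|t}=\bm{q}_{t|t-1}+\sum_{j}\delta\bm{q}_{t}^{j},
\end{equation}
and its prediction is
\begin{equation}\label{eq:pred}
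\hat{\bm{x}}_{t+1|t}=\bm{f}_{t}(\hat{\bm{x}}_{t|t}),\qquad
P_{t+1|t}=A_{t}P_{t|t}A_{t}^{T}+Q_{t},
\end{equation}
where $A_{t}$ is the Jacobian of $\bm{f}_{t}$ at $\hat{\bm{x}}_{t|t}$.

\subsection{The Distributed Filter and Its Closed Form}
Let $J_{0},\dots,J_{\bar\theta-1}$ be a partition of $\{1,\dots,n\}$.
As defined in \cite{jeon}, the entry selection matrix $T_{l}^{j}$ of node $j$ at consensus step $l$ is the diagonal matrix with ones at the positions in $J_{l\bmod\bar\theta}$ and zeros elsewhere.
In particular, it is the same for all $j$.
The number of consensus steps is $L=c\bar\theta$ for an integer $c\geq1$.

Node $i$ evaluates \eqref{eq:delta} at its own prior estimate%
\footnote{In \cite{jeon}, $\bar{\bm{y}}_{t}^{i}$ appears in the benchmark and $\bm{y}_{t}^{i}$ in the distributed filter. They coincide for linear sensors. For nonlinear sensors the two filters must use the same quantity, and $\bar{\bm{y}}_{t}^{i}$ is used in both here.}
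and sets
\[
B_{t}^{i}(0)=\tfrac1N\Omega_{t|t-1}^{i}+\delta\Omega_{t}^{i},\qquad
\bm{b}_{t}^{i}(0)=\tfrac1N\bm{q}_{t|t-1}^{i}+\delta\bm{q}_{t}^{i}.
\]
With a gain $\epsilon>0$, both $\alpha=B_{t}$ and $\alpha=\bm{b}_{t}$ are updated by
\begin{equation}\label{eq:cons}
\alpha^{i}(l+1)=\alpha^{i}(l)+\epsilon\sum_{j\in\mathcal{N}^{i}}T_{l}^{j}\left[\alpha^{j}(l)-\alpha^{i}(l)\right]
\end{equation}
for $l=0,\dots,L-1$.
The node then sets $\Omega_{t|t}^{i}=NB_{t}^{i}(L)$ and $\bm{q}_{t|t}^{i}=N\bm{b}_{t}^{i}(L)$, and predicts by \eqref{eq:pred}.

The consensus matrix is $\Pi=I-\epsilon\mathcal{L}$, where $\mathcal{L}$ is the graph Laplacian.
Step \eqref{eq:cons} mixes each selected row across the nodes by $\Pi$ and leaves the other rows unchanged.
Every row is selected exactly $c$ times.
Hence, with $a_{ij}=(\Pi^{c})_{ij}$,
\begin{equation}\label{eq:closed}
\begin{split}
\Omega_{t|t}^{i}&=\sum_{j}a_{ij}\big(\Omega_{t|t-1}^{j}+N\,\delta\Omega_{t}^{j}\big),\\
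\bm{q}_{t|t}^{i}&=\sum_{j}a_{ij}\big(\bm{q}_{t|t-1}^{j}+N\,\delta\bm{q}_{t}^{j}\big).
\end{split}
\end{equation}
This is the ordinary ICF with $c$ consensus steps.
If $\Pi$ is row stochastic, \eqref{eq:pred} and \eqref{eq:closed} keep every information matrix positive definite, so the filter is well defined.

\section{Stability Analysis}
As in \cite[Section IV]{jeon}, stability is studied for the linear time-invariant system
\begin{equation}\label{eq:lti}
\bm{x}_{t+1}=A\bm{x}_{t}+\bm{w}_{t},\qquad
\bm{y}_{t}^{i}=C^{i}\bm{x}_{t}+\bm{v}_{t}^{i},
\end{equation}
with constant covariances $Q=W^{-1}$ and $R^{i}=(V^{i})^{-1}$.
The hypotheses are those of \cite{jeon}, without the invertibility of $A$.

\begin{assumption}\label{as:stab}
(Stability Hypotheses)\\
A1. The rows of the matrices $C^{j}A^{k}$, $1\leq j\leq N$, $k\geq0$, span $\R^{n}$ (collective observability).\\
A2. $\Pi$ is row stochastic, and some power of $\Pi$ has only positive entries (primitivity).
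\end{assumption}

The first step is the dimension count.

\begin{lemma}\label{lem:cov}
(Boundedness of the Covariance Matrices)
For the system \eqref{eq:lti} under Assumption \ref{as:stab}, $\sup_{t}\|P_{t|t}^{i}\|<\infty$ for every node $i$.
\end{lemma}

\begin{IEEEproof}
By the triangle inequality, the set
\[
S^{i}=\Big\{\bm{u}\in\R^{n}:\ \sup_{t}\|\bm{u}\|_{P_{t|t}^{i}}<\infty\Big\}
\]
is a subspace.
For any subspace $S$, let $F(S)=\{\bm{u}:A^{T}\bm{u}\in S\}$.
This is the kernel of a linear map $\R^{n}\to\R^{n}/S$, so $\dim F(S)\geq\dim S$.

Suppose that $a_{ij}>0$.
Keeping a single term of \eqref{eq:closed} gives $\Omega_{t+1|t+1}^{i}\geq a_{ij}\Omega_{t+1|t}^{j}$ and $\Omega_{t|t}^{i}\geq Na_{ij}(C^{j})^{T}V^{j}C^{j}$.
By \eqref{eq:flip},
\[
P_{t+1|t+1}^{i}\leq\frac{AP_{t|t}^{j}A^{T}+Q}{a_{ij}},\qquad
C^{j}P_{t|t}^{i}(C^{j})^{T}\leq\frac{R^{j}}{Na_{ij}}.
\]
Therefore, whenever $a_{ij}>0$,
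\begin{equation}\label{eq:incl}
S^{i}\text{ contains }F(S^{j})\text{ and the rows of }C^{j}.
\end{equation}

By A2, some power $(\Pi^{c})^{k}$ has only positive entries.
Applying \eqref{eq:incl} along paths of length $k$ gives $S^{i}\supseteq F^{k}(S^{j})$ for all $i,j$.
Thus $\dim S^{i}\geq\dim S^{j}$ for all $i,j$, so the dimensions agree and these inclusions are equalities.
In particular, every $S^{i}$ equals the same subspace $S=F^{k}(S^{1})$.

Now \eqref{eq:incl} gives $S\supseteq F(S)$, hence $S=F(S)$ by dimension, hence $A^{T}S\subseteq S$.
Every column of $\Pi^{c}$ has a positive entry, so $S$ contains the rows of every $C^{j}$.
By A1, $S=\R^{n}$.
The diagonal entries of $P_{t|t}^{i}>0$ are therefore bounded, and so is its norm.
\end{IEEEproof}

The second step is a scalar inequality for the errors $\bm{e}_{t}^{i}=\bm{x}_{t}-\hat{\bm{x}}_{t|t-1}^{i}$.

\begin{theorem}\label{thm:stab}
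(Mean-Square Boundedness of the Error)
Apply the filter of Section III-B, with any $c\geq1$, to the system \eqref{eq:lti}.
Under Assumption \ref{as:stab},
\[
\sup_{t\geq1}\E\|\bm{e}_{t}^{i}\|^{2}<\infty\quad\text{for every node }i.
\]
\end{theorem}

\begin{IEEEproof}
Put
\[
\rho_{t}=\max_{j}\|\bm{e}_{t}^{j}\|_{\Omega_{t|t-1}^{j}},\qquad
\nu_{t}=\sqrt{N}\max_{j}\|\bm{v}_{t}^{j}\|_{V^{j}}.
\]
Fix $i$ and $t$, and let $\bm{\xi}=\bm{x}_{t}-\hat{\bm{x}}_{t|t}^{i}$.
By \eqref{eq:closed},
\[
\Omega_{t|t}^{i}\bm{\xi}=\sum_{j}a_{ij}\big(\Omega_{t|t-1}^{j}\bm{e}_{t}^{j}-N(C^{j})^{T}V^{j}\bm{v}_{t}^{j}\big).
\]
Multiply by $2\bm{\xi}^{T}$ and apply $2|\bm{u}^{T}X\bm{z}|\leq\|\bm{u}\|_{X}^{2}+\|\bm{z}\|_{X}^{2}$ to each term:
\[
2\|\bm{\xi}\|_{\Omega_{t|t}^{i}}^{2}\leq\sum_{j}a_{ij}\Big(\|\bm{\xi}\|_{\Omega_{t|t-1}^{j}}^{2}+N\|C^{j}\bm{\xi}\|_{V^{j}}^{2}\Big)+\rho_{t}^{2}+\nu_{t}^{2}.
\]
The sum equals $\|\bm{\xi}\|_{\Omega_{t|t}^{i}}^{2}$ by \eqref{eq:closed}, so $\|\bm{\xi}\|_{\Omega_{t|t}^{i}}\leq\rho_{t}+\nu_{t}$.

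By Lemma \ref{lem:cov}, \eqref{eq:pred} and $Q>0$, there is $p>1$ such that $P_{s|s-1}^{j}\leq pQ$ for all $j$ and $s$.
With $\gamma=\sqrt{1-1/p}<1$,
\[
AP_{t|t}^{i}A^{T}=P_{t+1|t}^{i}-Q\leq\gamma^{2}P_{t+1|t}^{i},\qquad Q\leq P_{t+1|t}^{i}.
\]
By \eqref{eq:flip}, $A^{T}\Omega_{t+1|t}^{i}A\leq\gamma^{2}\Omega_{t|t}^{i}$ and $\Omega_{t+1|t}^{i}\leq W$.
Since $\bm{e}_{t+1}^{i}=A\bm{\xi}+\bm{w}_{t}$, the triangle inequality yields
\begin{equation}\label{eq:contr}
\rho_{t+1}\leq\gamma(\rho_{t}+\nu_{t})+\|\bm{w}_{t}\|_{W}.
\end{equation}
The noise terms have bounded second moments.
By Minkowski's inequality, $r_{t}=(\E\rho_{t}^{2})^{1/2}$ satisfies $r_{t+1}\leq\gamma r_{t}+d$ for a constant $d$, so $r_{t}\leq r_{1}+d/(1-\gamma)$.
Finally, $\|\bm{e}_{t}^{i}\|^{2}\leq p\|Q\|\rho_{t}^{2}$.
\end{IEEEproof}

Inequality \eqref{eq:contr} holds on every sample path, so neither Gaussianity nor any independence of the noises is used.
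With the noises set to zero, it also gives the uniform exponential stability of the error dynamics stated in \cite{jeon}.

\begin{remark}
(Detectability)
Consensus filters have also been analyzed under collective detectability \cite{li}, and the proof above extends to that case.
Matrix inversion is decreasing and convex on positive definite matrices, so \eqref{eq:closed} gives $P_{t+1|t+1}^{i}\leq\sum_{j}a_{ij}(AP_{t|t}^{j}A^{T}+Q)$.
Hence $\phi_{t}(\bm{u})=\max_{i}\bm{u}^{T}P_{t|t}^{i}\bm{u}$ satisfies $\phi_{t+1}(\bm{u})\leq\phi_{t}(A^{T}\bm{u})+\|\bm{u}\|_{Q}^{2}$.
Iterating shows that $S$ contains the stable subspace of $A^{T}$, on which $(A^{T})^{t}\bm{u}$ decays geometrically.
Detectability means that this subspace and the rows in A1 together span $\R^{n}$.
It can therefore replace A1 in Lemma \ref{lem:cov} and Theorem \ref{thm:stab}.
\end{remark}

\section{Convergence to Centralized Estimation Algorithm}
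We return to the model \eqref{eq:model}.
As in \cite[Section V]{jeon}, the limit is taken in the number of consensus steps.
Observability and invertibility are not needed.

\begin{assumption}\label{as:conv}
(Convergence Hypotheses)\\
A1. $\Pi$ is row stochastic and primitive.\\
A2. The maps $\bm{f}_{t}$ and $\bm{h}_{t}^{i}$ are continuously differentiable.\\
A3. The initial pair $(\Omega_{1|0},\bm{q}_{1|0})$ of the C(E)KF is the average of the initial pairs of the nodes.
If some sensor is nonlinear, all of these pairs are equal.
\end{assumption}

\begin{theorem}\label{thm:conv}
(Convergence to the C(E)KF)
Under Assumption \ref{as:conv}, the filter of Section III-B satisfies
\[
\lim_{c\to\infty}\big(\hat{\bm{x}}_{t|t}^{i},\Omega_{t|t}^{i}\big)=\big(\hat{\bm{x}}_{t|t},\Omega_{t|t}\big)
\]
for every measurement sequence, every node $i$ and every fixed time $t$.
\end{theorem}

\begin{IEEEproof}
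The powers of a primitive row stochastic matrix converge to the matrix whose rows all equal its stationary distribution.
Since $\Pi$ is symmetric, this distribution is uniform, so $a_{ij}\to1/N$.
At $t=1$, the right sides of \eqref{eq:closed} therefore tend to those of \eqref{eq:ckf} by A3.
The limit matrix is positive definite, so the estimates converge too.

Suppose that the claim holds at time $t$.
By A2, \eqref{eq:pred} and \eqref{eq:delta} are continuous in the estimate and the covariance.
Thus the prior and the correction terms of each node at time $t+1$ tend to their centralized counterparts.
Since $a_{ij}\to1/N$, \eqref{eq:closed} again tends to \eqref{eq:ckf}, which proves the claim at time $t+1$.
\end{IEEEproof}

\section{Example with Node-Dependent Schedules}
The selection matrices defined in \cite{jeon} do not depend on the node, but their equality is listed as a hypothesis there only for the convergence theorem.
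One might therefore expect stability when each node sends the rows in its own order.
The following example shows that this is false, even if $A$ is invertible and stable and each sensor measures the whole state.

\subsection{Settings}
Let $N=n=L=2$, $\epsilon=1/2$, $A=I/4$, $Q=4I$ and $C^{1}=C^{2}=I$, so that Assumption \ref{as:stab} holds.
Node 1 sends row 1 and then row 2, while node 2 uses the opposite order.
With $D=\mathrm{diag}(3/4,1/2)$ and $K=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, two steps of \eqref{eq:cons} give
\begin{equation}\label{eq:async}
\begin{split}
\alpha^{1}(2)&=D\alpha^{1}(0)+(I-D)\alpha^{2}(0),\\
K\alpha^{2}(2)&=DK\alpha^{2}(0)+(I-D)K\alpha^{1}(0).
\end{split}
\end{equation}
Let $\bm{g}=[7,\ 8]^{T}$, $\Omega=\bm{g}\bm{g}^{T}+I/64$, and
\[
X=\begin{bmatrix}34&56\\56&94\end{bmatrix}+\frac{I}{64},\qquad
Y=\Big(\frac{\Omega^{-1}}{16}+4I\Big)^{-1}.
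\]
Since $Y<I/4<X$, we may take $V^{1}=(X-Y)/2$ and $V^{2}=KV^{1}K$.
The initial information matrices are $\Omega_{1|0}^{1}=Y$ and $\Omega_{1|0}^{2}=KYK$.

\subsection{Results}
We have $2B_{1}^{1}(0)=X$, $2B_{1}^{2}(0)=KXK$ and $DX+(I-D)KXK=\Omega$.
By \eqref{eq:async}, the corrected information matrices are $\Omega$ and $K\Omega K$, and the prediction returns $Y$ and $KYK$.
All of these matrices are thus positive definite and constant in time.

Let $\bm{z}_{t}^{j}=\Omega_{t|t-1}^{j}\E\bm{e}_{t}^{j}$ and $H=YA\Omega^{-1}=2(I+32\bm{g}\bm{g}^{T})^{-1}$.
Applying \eqref{eq:async} to $\alpha=2(B_{t}\bm{x}_{t}-\bm{b}_{t})$ and taking expectations gives
\begin{align*}
\bm{z}_{t+1}^{1}&=H\big[D\bm{z}_{t}^{1}+(I-D)\bm{z}_{t}^{2}\big],\\
K\bm{z}_{t+1}^{2}&=H\big[DK\bm{z}_{t}^{2}+(I-D)K\bm{z}_{t}^{1}\big].
\end{align*}
Hence $\bm{\zeta}_{t}=\bm{z}_{t}^{1}-K\bm{z}_{t}^{2}$ satisfies $\bm{\zeta}_{t+1}=HG\bm{\zeta}_{t}$, where $G=D-(I-D)K$.
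From $\operatorname{tr}G=5/4$, $\bm{g}^{T}G\bm{g}=107/4$ and $H=2\big(I-\tfrac{32}{3617}\bm{g}\bm{g}^{T}\big)$, we obtain
\[
\operatorname{tr}(HG)=2\Big(\frac54-\frac{856}{3617}\Big)>2.
\]
The $2\times2$ matrix $HG$ therefore has an eigenvalue outside the unit circle.
For suitable initial estimates, $\bm{\zeta}_{t}$ is unbounded, and so is $\E\|\bm{e}_{t}^{i}\|^{2}\geq\|\E\bm{e}_{t}^{i}\|^{2}$ for at least one node.

\section{Conclusion}
With a common schedule run for whole cycles, the ICF with partial information exchange is an ordinary ICF with fewer consensus steps.
For collectively observable linear time-invariant systems and primitive row stochastic weights, its mean-square stability follows from a dimension count and one scalar inequality, whether or not the system matrix is invertible.
For continuously differentiable models and matched initial priors, the same closed form gives convergence to the C(E)KF at each fixed time.
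Without a common schedule, stability can fail.

\end{document}
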